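\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hO}{\hat{\Omega}}
\newcommand{\sO}{\Omega^{*}}
\newcommand{\tw}{\tilde{\omega}}
\newcommand{\by}{\bar{y}}

\begin{document}
\title{A Sharp Condition for the Consistency of BIC in High-Dimensional Adaptive Lasso Estimation of Precision Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{ABSTRACT}
In a Gaussian graphical model of fixed dimension, the adaptive Lasso tuned by the Bayesian information criterion (BIC) is known to recover the true graph. Existing results in high dimensions modify the criterion and restrict the true graph. We determine when the unmodified criterion is consistent, allowing the dimension $p$ to grow like any power of the sample size $n$. Under regularity conditions that involve neither decomposability nor irrepresentability, and for weights obtained from an asymptotically efficient initial estimator, BIC is consistent if and only if an explicit measure of the shrinkage bias is $o(\log n)$. When the number of nonzero entries is at most $n^{1-\epsilon}$, the criterion may be minimized over the entire solution path. Otherwise we bound the degree of the candidate graphs. For a chain graph and weight exponent $\gamma$, the condition is $p=o\{n^{\gamma}(\log n)^{1-\gamma}\}$. The extended BIC, evaluated at the same estimator, has exactly the same threshold.\\

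\noindent\textbf{Keywords}: Adaptive Lasso; BIC; High dimension; Precision matrix; Selection consistency.

\section{INTRODUCTION}
The conditional independence graph of a Gaussian vector is the pattern of nonzero entries in its precision matrix. It is commonly estimated by penalizing the likelihood. \cite{yuan07} and \cite{friedman08} used the Lasso penalty for this purpose. \cite{fan09} used the smoothly clipped absolute deviation (SCAD) penalty of \cite{fan01} and the adaptive Lasso of \cite{zou06}, and proved oracle properties for suitable sequences of tuning parameters.

In practice the tuning parameter has to be chosen from the data. Following the work of \cite{wang07} on regression, \cite{lian09} and \cite{gao12} showed that BIC, evaluated at the SCAD or adaptive Lasso estimator, selects the true graph with probability tending to one when $p$ is fixed. Cross-validation and approximate cross-validation for the Lasso do not have this property \citep{lyu24,lyu26}.

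When $p$ grows with $n$, the usual approach is to charge more for each parameter. For regression this is done by \cite{chen08}, \cite{wang09}, \cite{fantang13} and \cite{wang13}. For graphs, \cite{gao12} proved consistency of a modified BIC for SCAD, assuming that all true edges lie in a set of bounded size. \cite{foygel10} proved consistency of an extended BIC, evaluated at the unpenalized maximum likelihood estimators, over decomposable graphs with at most $q$ edges. Their conditions imply $(p+q)\log p=o(n)$, and they include the ordinary BIC only if $p=O(n^{c})$ with $c<1/4$. These results give sufficient conditions. Their proofs control an over-fitted model through its maximized likelihood, and for the ordinary BIC this method cannot pass the exponent $1/4$ (see Section 3).

A criterion evaluated at a penalized estimator is affected by shrinkage in two ways. First, a false edge enters the path with a small coefficient and improves the fit only slightly. This is the phenomenon behind the covariance test of \cite{lockhart14}, which \cite{gsell13} studied for the graphical Lasso. Second, lowering the tuning parameter reduces the bias of the true entries, and the criterion may accept false edges in exchange. In regression, \cite{hui15} proposed a modification of BIC that accounts for the effect of adaptive Lasso shrinkage on bias and variance.

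We quantify both effects along the solution path and obtain a necessary and sufficient condition for consistency. This carries the adaptive Lasso case of Theorem 1 of \cite{lian09} from fixed to polynomial dimension without changing the criterion, and it shows where that conclusion ceases to hold. The true graph may be non-decomposable and may have more edges than there are observations. We are not aware of an earlier necessary and sufficient condition for this problem.

The result is stated in Section 2 and illustrated in Section 3. Section 4 discusses its scope, and the proofs are in the appendixes.

\section{PENALIZED ESTIMATION AND TUNING PARAMETER SELECTION}
Let $x_1,\ldots,x_n$ be independent $N_p(0,\Sigma_0)$ vectors. Put $S=\sum_i x_ix_i^T/n$ and $\Omega_0=\Sigma_0^{-1}=(\omega^0_{ij})$. Both $p$ and $\Omega_0$ may depend on $n$. Given a symmetric initial estimator $(\tw_{ij})$ and a fixed $\gamma>0$, the adaptive Lasso estimator $\hO(\lambda)$, $\lambda>0$, is the positive definite maximizer of
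\[
\log|\Omega|-\Tr(S\Omega)-\lambda\sum_{i=1}^p\sum_{j=1}^p\frac{|\omega_{ij}|}{|\tw_{ij}|^{\gamma}}.
\]
An entry with $\tw_{ij}=0$ is constrained to be zero. Write
\[
\cS_\lambda=\{(i,j):i\le j,\ \hat\omega_{ij}(\lambda)\ne0\},\qquad \cS_T=\{(i,j):i\le j,\ \omega^0_{ij}\ne0\}.
\]
Let $s=|\cS_T|$, let $m=p(p+1)/2-s$ be the number of absent edges, let $d$ be the largest number of nonzero entries in a row of $\Omega_0$, and let $\theta$ be the smallest absolute value of a nonzero entry.

We consider the criterion
\[
IC(\lambda)=-\log|\hO(\lambda)|+\Tr\{S\hO(\lambda)\}+|\cS_\lambda|\frac{a_n}{n}.
\]
The choice $a_n=\log n$ is the BIC of \cite{lian09}. Adding a fixed positive multiple of $\log p$ gives the penalty of the extended BIC. Let $\hat\lambda$ minimize $IC$ over a set $\Lambda$. Ties may be broken arbitrarily, and a minimum that is not attained counts as a failure to select $\cS_T$. The behavior of $\hat\lambda$ is governed by
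\begin{equation}\label{eq:B}
B_n=\sum_{(i,j)\in\cS_T}\left\{\frac{\log m}{n(\omega_{ij}^0)^2}\right\}^{\gamma}.
\end{equation}

The assumptions are listed in Appendix A. Condition 1 asks for bounded eigenvalues, a bound on two stability constants of \cite{ravikumar11}, $m\to\infty$, at most polynomial growth of $p$, and $a_n$ between two positive powers of $\log n$. Condition 2 holds if $d\le n^{1/2-\epsilon}$ and $\theta\ge n^{-1/2+\epsilon}$ for some $\epsilon>0$. Condition 3 concerns the initial estimator. Condition 4 allows $\Lambda=(0,\infty)$ if $s\le n^{1-\epsilon}$. For arbitrary $s$, it allows all $\lambda$ for which $\hO(\lambda)$ has at most $D$ nonzero entries in each row, where $D-d\to\infty$ and, for instance, $D\le n^{1/2-\epsilon}$.

\begin{theorem}\label{thm}
Suppose that Conditions 1--4 in Appendix A hold.
\begin{itemize}
\item[(a)] With probability tending to one, $\cS_\lambda=\cS_T$ for some $\lambda\in\Lambda$.
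\item[(b)] $\pr(\cS_{\hat\lambda}=\cS_T)\to1$ if and only if $B_n/a_n\to0$.
\item[(c)] If $B_n/a_n\to\infty$, then $\pr(\cS_{\hat\lambda}=\cS_T)\to0$.
\end{itemize}
In particular, BIC and the extended BIC are each consistent if and only if $B_n=o(\log n)$.
\end{theorem}

Part (a) shows that any failure is due to the criterion, since the true graph is among the candidates. The next result supplies initial estimators in every dimension covered by the theorem.

\begin{proposition}\label{prop}
Under Conditions 1 and 2, Condition 3 holds for the pairwise scaled Lasso estimator of \cite{ren15} with penalty level $(1+\epsilon)(6\log p/n)^{1/2}$, where $\epsilon>0$ is fixed. It holds for $S^{-1}$ if $p(\log n)^a/n\to0$ for every $a$.
\end{proposition}

An informal calculation with independent coordinates explains the theorem. Put $\lambda=(y/n)^{(1+\gamma)/2}$. A null coordinate with standardized score $z$ enters when $z^2>y$, and it lowers the deviance by
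\[
z^2-y^{1+\gamma}|z|^{-2\gamma}\le(1+\gamma)(z^2-y).
\]
The overshoot $z^2-y$ is typically of order one, however many coordinates there are. False edges begin to enter when $y$ is of order $\log m$, at spacings of order one. At that point, each unit decrease of $y$ also lowers the part of the deviance due to bias by an amount of order $B_n$, and this gain competes with the charge $a_n$.

The proof has to allow for dependence between the scores and the weights, and for the far end of the path, where we have no quadratic approximation to the likelihood. It is given in Appendixes A and B. Proposition \ref{prop} is proved in Appendix C.

\section{EXAMPLES}
Throughout this section, $p\to\infty$ at most polynomially in $n$, $a_n=\log n$, and the initial estimator and $\Lambda$ satisfy Conditions 3 and 4. The operator $\cH$ and the constant $\kappa$ are defined in Appendix A.

The first example is $\Sigma_0=(\rho^{|i-j|})$ with fixed $0<|\rho|<1$. Then $\Omega_0$ is tridiagonal, $s=2p-1$, and the eigenvalues and nonzero entries of $\Omega_0$ are of order one. A tridiagonal precision matrix is the sum of the inverses of the consecutive $2\times2$ covariance blocks, less the inverse variances at the interior vertices \citep{lauritzen96}. The derivative of this local formula is $-\cH^{-1}$, so $\kappa$ is bounded. Since $B_n\asymp p(\log p/n)^\gamma$, BIC is consistent if and only if
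\[
p=o\{n^{\gamma}(\log n)^{1-\gamma}\}.
\]
For the exponent $\gamma=1/2$ used by \cite{fan09} and \cite{lian09}, the condition is $p=o(\sqrt{n\log n})$. If $p/\sqrt{n\log n}\to\infty$, the probability of selecting the true graph tends to zero. For $p\le n^{1-\epsilon}$, both statements apply to weights from $S^{-1}$ and a search over all $\lambda>0$. For $\gamma=1$ the condition is $p=o(n)$.

The second example allows an arbitrary pattern of edges. Let $\Omega_0$ have unit diagonal and off-diagonal absolute row sums at most $1/4$. Then $\Sigma_0-I$ has absolute row sums at most $1/3$. Hence $\cH$ is within $7/9$ of the identity in the norm defining $\kappa$, and $\kappa\le9/2$. Suppose that $m\to\infty$, $p\le n^a$ and $\theta\ge n^{-b}$, with $0<b<1/2$. Then $d=O(n^b)$ and $s=O(n^{a+b})$, so $B_n\to0$ whenever $\gamma>(a+b)/(1-2b)$. Thus the ordinary BIC is consistent in any polynomial dimension once $\gamma$ is large enough.

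The third example shows that shrinkage is essential. Let $\Omega_0=I$. The largest squared sample correlation is $\{4+o_P(1)\}\log p/n$ \citep{caijiang11}. Adding the corresponding edge lowers the unpenalized deviance by $\{4+o_P(1)\}\log p$. When $p\ge n^{1/4+\epsilon}$, BIC computed from maximum likelihood estimators therefore prefers a wrong graph to the true one, with probability tending to one. Computed from $\hO(\lambda)$, it is consistent for all $p=o\{n^\gamma(\log n)^{1-\gamma}\}$.

\section{CONCLUDING REMARKS}
For the adaptive Lasso, the consistency of BIC is decided by the bias of the nonzero entries. The number of absent edges enters only through the logarithm in \eqref{eq:B}. Consequently, multiplying the penalty of BIC by a constant leaves the range of consistency unchanged, whereas increasing $\gamma$ enlarges it.

The theorem describes the BIC selector. It is not a limit on graph recovery, which under these conditions can also be achieved by thresholding \citep{ren15}. We have not treated SCAD, or sparse initial estimators such as the Lasso, which need not satisfy Condition 3. When $B_n\asymp a_n$, we have shown inconsistency but have not found the limiting selection probability.

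\section*{APPENDIXES}
\subsection*{A. Conditions and preliminary lemmas}
Write $\ell=\log n$, $L=\log m$, $B=B_n$ and $T=\cS_T$. Let $\cN$ be the set of the $m$ pairs $i<j$ outside $T$. Pairs are denoted by $e$ and $e'$. For a symmetric matrix $M$ and a set $\cP$ of pairs, $M_{\cP}$ is the symmetric matrix that equals $M$ on $\cP$ and vanishes at all other pairs. We use $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $|\cdot|_\infty$ for the largest absolute entry, and $\langle M,M'\rangle=\Tr(MM')$.

On symmetric matrices supported on $T$, define $\cH\Delta=(\Sigma_0\Delta\Sigma_0)_T$. Let $\kappa$ be the maximum of $1$, the largest absolute row sum of $\Sigma_0$, and the operator norm of $\cH^{-1}$ with respect to $|\cdot|_\infty$. Put $W=S-\Sigma_0$. A deterministic sequence is called \emph{negligible} if it is $o(\ell^{-a})$ for every $a$. We abbreviate ``with probability tending to one'' to w.h.p.

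\medskip
\textit{Condition 1}. $m\to\infty$. For a constant $K\ge1$ and all large $n$, the eigenvalues of $\Omega_0$ lie in $[1/K,K]$, $\kappa\le\ell^K$, $p\le n^K$ and $\ell^{1/K}\le a_n\le\ell^K$.

\textit{Condition 2}. $d/\sqrt n$ and $1/(\sqrt n\theta)$ are negligible.

\textit{Condition 3}. W.h.p., $1/2\le|\tw_e/\omega_e^0|\le2$ for all $e\in T$, and $\sqrt n\max_{e\in\cN}|\tw_e+(\Omega_0W\Omega_0)_e|$ is bounded by a negligible sequence.

\textit{Condition 4}. One of the following holds.
\begin{itemize}
\item[(i)] $s/n$ is negligible and $\Lambda=(0,\infty)$.
\item[(ii)] $\Lambda$ consists of all $\lambda>0$ for which each row of $\hO(\lambda)$ has at most $D$ nonzero entries, where $D-d\to\infty$ and $D/\sqrt n$ is negligible.
\end{itemize}

All statements below are for large $n$. The positive constants $c,C$ depend only on $K$ and $\gamma$, and $\eta$ denotes a negligible sequence. All three may change from line to line. Fix the integer $h=\lceil\ell^{1/(2K)}\rceil$. Then $\exp(-ch)$ is negligible, $h=o(\ell)$ and $h\le2\sqrt{a_n}$.

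\medskip
\textit{Standard tools}. If $M$ is symmetric with $\|M\|_F=1$, then $\sqrt n\langle M,W\rangle$ has variance between $c$ and $C$, and Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\pr(\sqrt n|\langle M,W\rangle|>x)\le2\exp\{-c\min(x^2,x\sqrt n)\}.
\end{equation}
There is a net of at most $9^p$ unit vectors $v$ such that $\|M\|\le2\max_v|v^TMv|$ for every symmetric $M$ \citep{vershynin18}. A $1$-Lipschitz function of a standard normal vector exceeds its mean, or its median, by more than $x$ with probability at most $\exp(-x^2/2)$ \citep{ledoux01}.

We also use Theorem 1.1 of \cite{zaitsev87}, in the coupling form given by Strassen's theorem. Let $\xi_i$ be independent centered vectors in $\mathbb R^q$ such that
\[
|E(\xi_i^Tv)^2(\xi_i^Tu)^{j-2}|\le\tfrac12 j!\,(\sigma|u|)^{j-2}E(\xi_i^Tv)^2\qquad(u,v\in\mathbb R^q,\ j\ge3).
\]
For each $\delta>0$, their sum can be coupled with a centered normal vector of the same covariance so that the two differ by more than $\delta$ with probability at most $C_q\exp(-c_q\delta/\sigma)$. Its use for joint tails of covariance statistics follows \cite{cailiuxia13}.

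\medskip
\textit{Entry levels}. Put $\beta=(1+\gamma)/2$ and index the path by $y$, where $\lambda=(y/n)^\beta$. We write $\hO(y)$, $IC(y)$ and $y\in\Lambda$ accordingly. Let
\[
\tau_e=\lambda/|\tw_e|^\gamma,\qquad \phi(u,v)=(|u||v|^\gamma)^{1/\beta}.
\]
Then $|z|\le\tau_e$ if and only if $\phi(\sqrt nz,\sqrt n\tw_e)\le y$. The function $\phi$ is homogeneous of degree two. With $\alpha=\min(1,1/\beta,\gamma/\beta)$, it satisfies
\begin{equation}\label{eq:holder}
|\phi(g)-\phi(g')|\le CR^{2-\alpha}|g-g'|^\alpha\qquad(|g|,|g'|\le R).
\end{equation}
For $e\in\cN$ define
\[
G_e=\sqrt n\Big(\{\Sigma_0\cH^{-1}(W_T)\Sigma_0-W\}_e,\ -(\Omega_0W\Omega_0)_e\Big),\qquad Y_e=\phi(G_e).
\]
Lemma \ref{lem:restricted} will show that $G_e$ approximates the standardized score and initial estimate at $e$.

Since $\langle\Delta,\cH\Delta\rangle\ge K^{-2}\|\Delta\|_F^2$, the linear map $W\mapsto(G_e/\sqrt n)_{e\in\cN}$ has norm at most $C$ from the Frobenius to the Euclidean norm. So the covariance matrix of the whole vector $G=(G_e)$ has norm at most $C$. Each coordinate has variance at least $c$. For the first coordinate of $G_e$, this is because $W_e$ does not occur in $W_T$.

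Let $G^\circ$ be centered normal with the covariance of $G$. Centered Gaussian quadratic forms satisfy $\|\cdot\|_{L_r}\le r\|\cdot\|_{L_2}$ for $r\ge2$. By the Cauchy--Schwarz inequality, Zaitsev's condition therefore holds for the summands of $(G_e,G_{e'})$ with $\sigma=C/\sqrt n$. Thus for each $e,e'$ there is a coupling with
\begin{equation}\label{eq:couple}
\pr\{|(G_e,G_{e'})-(G_e^\circ,G_{e'}^\circ)|>\ell^2/\sqrt n\}\le C\exp(-c\ell^2).
\end{equation}
For deterministic $\cP\subseteq\cN$ put
\[
\pi_e(y)=\pr\{\phi(G_e^\circ)>y\},\qquad\nu_{\cP}(y)=\sum_{e\in\cP}\pi_e(y),\qquad N_{\cP}(y)=\#\{e\in\cP:Y_e>y\}.
\]
We omit the subscript when $\cP=\cN$, and define $\by$ by $\nu(\by)=1$.

\begin{lemma}\label{lem:counts}
(a) For $y\ge1$ and $u\ge0$,
\[
\exp(-Cy)\le\pi_e(y)\le\exp(-cy),\qquad\exp(-Cu)\le\frac{\pi_e(y+u)}{\pi_e(y)}\le\exp(-cu).
\]
In particular, $\by\asymp L$.

(b) Uniformly in $\cP$ and in $y,y'\in[4,2\by+\ell]$ with $y\le y'\le2y$, we have $EN_{\cP}(y)=\{1+O(\eta)\}\nu_{\cP}(y)$ and
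\begin{align}
E\{N_{\cP}(y')N_{\cP}(y)\}&\le\nu_{\cP}(y')\big[C+\{1+C\exp(-cy)+\eta\}\nu_{\cP}(y)\big],\label{eq:mixed}\\
\pr\{N_{\cP}(y)<\nu_{\cP}(y)/2\}&\le C/\nu_{\cP}(y)+C\exp(-cy)+\eta.\label{eq:cheb}
\end{align}
\end{lemma}

\begin{proof}
(a) Write $G_e^\circ$ as a linear image of a standard bivariate normal vector and use polar coordinates. This gives $\pi_e(y)=E\exp\{-y/(2w)\}$ for a random variable $w$ with $0<w\le C$ almost surely. The upper bounds follow. It also follows that $\log\pi_e$ is convex and vanishes at $0$. Both coordinates of $G_e^\circ$ have variance bounded below, so $\pi_e(c')\ge1/2$ for a constant $c'\in(0,1]$. By convexity, the slope of $\log\pi_e$ on $[c',\infty)$ is at least $-(\log2)/c'$. This gives the lower bounds.

(b) We first prove \eqref{eq:mixed} for $G^\circ$, in the range $2\le y\le y'\le3y$. Write $G_e^\circ=Q_e\xi$ with $\xi$ standard normal, so that $\sum_e|Q_ev|^2\le C|v|^2$ for all $v$. Fix $e$, and let $\Pi$ be the projection onto the row space of $Q_e$, which has rank at most two. The numbers $w_{e'}=\|Q_{e'}\Pi\|$ satisfy $\sum_{e'}w_{e'}^2\le C$.

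Let $\zeta$ be an independent copy of $\xi$. Then $\xi'=(I-\Pi)\xi+\Pi\zeta$ is standard normal and independent of $G_e^\circ$. By (a), for a large enough $C$, the vectors $\Pi\xi$, $\Pi\zeta$ and $Q_{e'}\xi'$ all have length at most $C\sqrt y$, except with probability $\exp(-y)\pi_e(y')\pi_{e'}(y)$. In that case \eqref{eq:holder} gives
\[
|\phi(Q_{e'}\xi)-\phi(Q_{e'}\xi')|\le u_{e'}:=Cyw_{e'}^\alpha.
\]
Therefore
\[
\pr\{\phi(G_e^\circ)>y',\ \phi(G_{e'}^\circ)>y\}\le\pi_e(y')\{\pi_{e'}(y-u_{e'})+\exp(-y)\pi_{e'}(y)\}.
\]
We sum $\pi_{e'}(y-u_{e'})$ over three classes of $e'\in\cP$. At most $C$ pairs have $u_{e'}>y/2$. At most $C\{y\exp(c'y)\}^{2/\alpha}$ pairs have $\exp(-c'y)<u_{e'}\le y/2$. Each of these contributes at most $\exp(-cy/2)$, so their total is at most $C$ if $c'$ is small. For all other pairs, (a) gives $\pi_{e'}(y-u_{e'})\le\{1+C\exp(-c'y)\}\pi_{e'}(y)$. Summing over $e\in\cP$ proves the Gaussian bound.

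By \eqref{eq:holder}, \eqref{eq:couple} and $\pr(|G_e^\circ|>\ell)\le C\exp(-c\ell^2)$, passing between $G$ and $G^\circ$ in a single or joint tail probability shifts the levels by at most $\eta$ and adds at most $C\exp(-c\ell^2)$. By (a), the shift changes $\pi_e$ by a factor $1+O(\eta)$, and the added term is at most $\eta\pi_e(y')\pi_{e'}(y)$. This proves the formula for the mean and \eqref{eq:mixed}. Chebyshev's inequality then gives \eqref{eq:cheb}.
\end{proof}

\textit{The restricted estimator}. Define
\[
f(\Omega)=n\{\Tr(S\Omega)-\log|\Omega|\},\qquad F_y(\Omega)=f(\Omega)+n\sum_{i,j}\tau_{ij}|\omega_{ij}|.
\]
Let $\sO(y)$ minimize $F_y$ among positive definite matrices supported on $T$, and put $b(y)=f\{\sO(y)\}$. Comparing the minimizers at two values of $y$ shows that, along either $\hO(y)$ or $\sO(y)$, the value of $f$ is nondecreasing in $y$ and $\sum_{i,j}|\omega_{ij}|/|\tw_{ij}|^\gamma$ is nonincreasing.

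Let $J$ be supported on $T$, with $J_e=\tau_e\sign(\omega_e^0)$, and put
\[
Z=\{(\sO)^{-1}-S\}_{\cN},\qquad\hat Y_e=\phi(\sqrt nZ_e,\sqrt n\tw_e).
\]
These quantities depend on $y$. The optimality conditions give
\begin{equation}\label{eq:kkt}
\hO(y)=\sO(y)\quad\Longleftrightarrow\quad\max_{e\in\cN}\hat Y_e\le y.
\end{equation}

\begin{lemma}\label{lem:restricted}
W.h.p., the following hold for all $0<y\le2\by$.
\begin{itemize}
\item[(a)] $\sO$ has the sign pattern of $\Omega_0$, and $(\sO)^{-1}-S=Z+J$. Moreover, $|\sO-\Omega_0|_\infty\le C\kappa\sqrt{\ell/n}$ and $n\|J\|_F^2\le CyB$. Each of $\|\sO-\Omega_0\|$, $\|J\|$ and $\sqrt n|J|_\infty$ is at most $\eta$.
\item[(b)] For a constant $C_1$ and all $e\in\cN$, we have $|G_e|\le C_1\sqrt L$, $|(\sqrt nZ_e,\sqrt n\tw_e)-G_e|\le\eta$ and $|\hat Y_e-Y_e|\le1/2$.
\item[(c)] $cB(y/L)^\gamma\le b'(y)\le CB(y/L)^\gamma$.
\end{itemize}
\end{lemma}

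\begin{proof}
By \eqref{eq:bern}, w.h.p. $|W|_\infty\le C\sqrt{\ell/n}$ and $\max_e|G_e|\le C_1\sqrt L$. For $e\in T$, Condition 3 gives $\sqrt n|J_e|\asymp y^\beta|\sqrt n\omega_e^0|^{-\gamma}$. Together with Condition 2, this yields the bounds on $J$.

We use the fixed point argument of \cite{ravikumar11}. Let $\Delta$ be supported on $T$ with $|\Delta|_\infty\le r:=C\kappa\sqrt{\ell/n}$. Then
\[
(\Omega_0+\Delta)^{-1}=\Sigma_0-\Sigma_0\Delta\Sigma_0+R(\Delta),\qquad R(\Delta)=\sum_{j\ge2}(-\Sigma_0\Delta)^j\Sigma_0,
\]
and
\[
|R(\Delta)|_\infty\le\sum_{j\ge2}(\kappa dr)^{j-1}\kappa^2r\le2\kappa^3dr^2\le\eta/\sqrt n.
\]
If the constant in $r$ is large, the continuous map $\Delta\mapsto\cH^{-1}\{R(\Delta)_T-W_T-J\}$ sends this ball into itself, so it has a fixed point. Since $r\le\theta/2$ and $dr\le\eta$, the corresponding matrix $\Omega_0+\Delta$ is positive definite, has the signs of $\Omega_0$, and satisfies the optimality conditions for $\sO$. This proves (a).

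Substituting the fixed point equation shows that $\sqrt nZ_e$ differs from the first coordinate of $G_e$ by at most $2\sqrt n\kappa^3\{|J|_\infty+|R(\Delta)|_\infty\}\le\eta$. Condition 3 and \eqref{eq:holder} complete (b).

For (c), write $J=\lambda J_1$ and $\cH_*\Delta=\{(\sO)^{-1}\Delta(\sO)^{-1}\}_T$. The eigenvalues of $\cH_*$ lie in $[c,C]$. The implicit function theorem gives $d\sO/d\lambda=-\cH_*^{-1}J_1$, and hence
\[
db/d\lambda=n\lambda\langle J_1,\cH_*^{-1}J_1\rangle\asymp n\lambda\sum_{e\in T}|\omega_e^0|^{-2\gamma}.
\]
Finally, $n\lambda\,d\lambda/dy=\beta(y/n)^\gamma$.
\end{proof}

\textit{Comparison of the two estimators}. From now on we work on the event of Lemma \ref{lem:restricted}. For a given $y$, let $A\subseteq\cN$ be the set of false edges of $\hO$, let $k=|A|$, and let $k'$ be the number of pairs in $T$ at which $\hO$ vanishes. The Bregman divergence of $f$ is
\[
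\cD(\Omega,\Omega')=n\{\Tr(\Omega'^{-1}\Omega)-p-\log|\Omega'^{-1}\Omega|\}.
\]
Since $\hO$ minimizes the sum of $f$ and a convex function,
\begin{equation}\label{eq:breg}
F_y(\Omega)-F_y(\hO)\ge\cD(\Omega,\hO)
\end{equation}
for all positive definite $\Omega$. For $y\le2\by$, put $\Delta=\hO-\sO$, $\hat{\cD}=\cD(\hO,\sO)$ and
\[
g=f(\sO)-f(\hO),\qquad V=F_y(\sO)-F_y(\hO),\qquad P=2n\sum_{e\in A}\tau_e|\Delta_e|.
\]
Thus $g$ is the gain in fit, $V$ is the gain in the penalized objective, and $P$ is the penalty paid for false edges. Call a symmetric matrix \emph{admissible} if it vanishes on $T$ and has spectral norm at most $c_0=1/(50K)$. The next lemma does not require $\hO$ to be close to $\Omega_0$.

\begin{lemma}\label{lem:det}
Let $0<y\le2\by$.
\begin{itemize}
\item[(a)] If $U$ is admissible, $\delta\ge0$ and $|Z_e-U_e|\le(1+\delta)\tau_e$ on $A$, then $V\le2\delta P+Cn\|U\|_F^2$.
\item[(b)] If $M$ is admissible and equals $Z$ on $A$, then
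\[
V+P\le C\sqrt{nV}\|M\|_F,\qquad g+\hat{\cD}/2\le C\sqrt{nV}(\|M\|_F+\|J\|_F).
\]
\item[(c)] If $U$ is admissible, $0<\epsilon\le1$ and $Z_eU_e-\tau_e|U_e|\ge\epsilon U_e^2$ whenever $U_e\neq0$, then $V\ge c\epsilon^2n\|U\|_F^2$.
\item[(d)] If a positive definite $\Omega$ vanishes at $j$ pairs of $T$, then $\cD(\Omega,\sO)\ge4a_nj$.
\item[(e)] If $V\le1$, then $n\|\Delta\|_F^2+n\|\hO^{-1}-(\sO)^{-1}\|_F^2\le CV$.
\end{itemize}
\end{lemma}

\begin{proof}
The eigenvalues of $\sO$ lie in $[1/(2K),2K]$. Let $\mu_i>-1$ be the eigenvalues of $(\sO)^{-1/2}\Delta(\sO)^{-1/2}$. By the definition of $\cD$ and by \eqref{eq:breg},
\[
\hat{\cD}=n\sum_i\{\mu_i-\log(1+\mu_i)\},\qquad V\ge n\sum_i\Big\{\log(1+\mu_i)-\frac{\mu_i}{1+\mu_i}\Big\}.
\]
All summands are nonnegative. Those of the first sum are at least $\mu_i/4$ when $\mu_i>1$. Those of the second are at least $\min(\mu_i^2,1)/8$, which gives (e).

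Let $M$ be symmetric with $\|M\|\le2c_0$, and let $\rho_i$ be the diagonal entries of $(\sO)^{1/2}M(\sO)^{1/2}$ in the eigenbasis just used. Then $\langle M,\Delta\rangle=\sum\rho_i\mu_i$, $|\rho_i|\le1/12$ and $\sum\rho_i^2\le C\|M\|_F^2$. Treating $\mu_i>1$ and $\mu_i\le1$ separately, we obtain
\begin{equation}\label{eq:key}
n\langle M,\Delta\rangle\le\hat{\cD}/3+C\sqrt{nV}\|M\|_F.
\end{equation}
The gradient of $f$ at $\sO$ is $-n(Z+J)$, and $nJ$ is a subgradient there of the penalty on $T$. Therefore
\[
g=n\langle Z+J,\Delta\rangle-\hat{\cD},\qquad V+P\le n\langle Z,\Delta\rangle-\hat{\cD}.
\]
The matrix $\Delta$ is supported on $A\cup T$. In (a) we thus have $n\langle Z-U,\Delta\rangle\le(1+\delta)P$. By \eqref{eq:key}, $V\le\delta P+C\sqrt{nV}\|U\|_F$, which implies (a). For (b), use $\langle Z,\Delta\rangle=\langle M,\Delta\rangle$ and apply \eqref{eq:key} to $M$ and to $M+J$.

For (c), if $0\le x\le1$, then
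\[
V\ge F_y(\sO)-F_y(\sO+xU)\ge n(\epsilon x-Cx^2)\|U\|_F^2.
\]
Take $x$ to be a small multiple of $\epsilon$.

For (d), note that $\mu-\log(1+\mu)\ge\rho\mu-\rho^2$ whenever $\mu>-1$ and $|\rho|\le1/2$. The same diagonalization gives
\[
\cD(\Omega,\sO)\ge n\langle M,\Omega-\sO\rangle-Cn\|M\|_F^2\qquad(\|M\|\le c_0).
\]
Take $M_e=-\sign(\omega_e^0)/\sqrt n$ at the $j$ pairs and zero elsewhere, so that $\|M\|\le d/\sqrt n$. The right side is then at least $j(\sqrt n\theta-C)\ge4a_nj$.
\end{proof}

We will often apply this lemma to thresholded scores. Put
\[
r_e=\sqrt n(|Z_e|-\tau_e)_+=\sqrt n|Z_e|\{1-(y/\hat Y_e)^\beta\}_+.
\]
This formula and Lemma \ref{lem:restricted}(b) give
\begin{align}
&r_e\le\sqrt n|Z_e|\min\{1,\beta(\hat Y_e-y)_+/y\},\qquad\sqrt n|Z_e|\le C\sqrt L,\label{eq:rup}\\
&r_e\ge c\sqrt n|Z_e|/L\quad\text{if }\hat Y_e\ge y+1,\qquad\sqrt n|Z_e|\ge c\hat Y_e^\beta L^{-\gamma/2}.\label{eq:rlow}
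\end{align}
For $\cG\subseteq\cN$, let $U(\cG)$ have entries $\sign(Z_e)r_e/\sqrt n$ on $\cG$ and zero elsewhere. By Lemma \ref{lem:det}(a) and (c),
\begin{equation}\label{eq:sandwich}
c\sum_{e\in\cG}r_e^2\le V\le C\sum_{e\in A}r_e^2.
\end{equation}
Here the first inequality holds if $U(\cG)$ is admissible, and the second if $U(A)$ is admissible.

\begin{lemma}\label{lem:entry}
Let $u_n\to\infty$ with $u_n\le\sqrt L/2$, and put $y_+=\by+u_n$. W.h.p., $\hO(y_+)=\sO(y_+)$, and $k\ge\by-y$ for every $0<y\le\by-u_n$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:counts}, $EN(y_+-1)\to0$. So w.h.p. $\hat Y_e\le y_+$ for all $e$ and all $y\le2\by$, and \eqref{eq:kkt} gives the first claim.

For integers $v\in[u_n-3,\sqrt L]$ we have $\nu(\by-v)\ge\exp(cv)$. Summing \eqref{eq:cheb} shows that w.h.p. $N(\by-v)\ge\exp(cv)/2$ for all these $v$.

Let $y=\by-u>0$ with $u\ge u_n$, and take $v=\lfloor\min(u-2,\sqrt L)\rfloor$. Choose a set $\cG$ of $\lceil\exp(cv)/2\rceil$ pairs with $Y_e>\by-v$. These pairs have $\hat Y_e\ge\max(y+1,\by/2)$, so $r_e\ge c/\sqrt L$ by \eqref{eq:rlow}. Also $\|U(\cG)\|_F^2\le CL\exp(c\sqrt L)/n\to0$. Hence $V\ge c\exp(cv)/L$.

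Suppose that $k<u$. Then $\|U(A)\|_F^2\le CL^2/n\to0$. Since $\hat Y_e-y\le2u$, \eqref{eq:rup} gives $r_e\le Cu/\sqrt L$, both when $u\le\by/2$ and when $u>\by/2$. So $V\le Cu^3/L$, and $\exp(cv)\le Cu^3$. This is impossible for large $n$, because $u\ge u_n$ and $v\ge c\sqrt u$.
\end{proof}

Under Condition 4(ii), the degree bound makes $Z_A$ and $U(A)$ admissible. The next lemma supplies substitutes when there is no degree bound. For an integer $t\in[h,2\by+\ell]$, let
\[
\mathcal K_t=\{x\in\mathbb R^2:\phi(x)\ge t,\ |x|\le C_1\sqrt L\},\qquad\chi_t(x)=\{1-\ell^{C}\operatorname{dist}(x,\mathcal K_t)\}_+,
\]
with $\chi_t=0$ if $\mathcal K_t$ is empty. By \eqref{eq:holder}, we may choose $C$ so that $\chi_t(x)>0$ implies $\phi(x)>t-1$. Let $U^t$ be supported on $\cN$, with entries
\[
U_e^t=G_{e,1}\chi_t(G_e)/\sqrt n,
\]
where $G_{e,1}$ is the first coordinate of $G_e$.

\begin{lemma}\label{lem:free}
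If $s/n$ is negligible, then w.h.p. the following hold.
\begin{itemize}
\item[(a)] Every $U^t$ is admissible.
\item[(b)] For every $0<y\le2\by$ and every set $A\subseteq\cN$ of size $k\ge1$, there is an admissible $M$ that equals $Z$ on $A$ and satisfies $n\|M\|_F^2\le Ck\{\log(3m/k)+h\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\epsilon_n=C\sqrt{(p+\ell)/n}$ with $C$ large. This is negligible because $p\le s$. For a fixed set $\cP$ of pairs and a unit vector $v$, we have $v^TW_{\cP}v=\langle(vv^T)_{\cP},W\rangle$ and $\|(vv^T)_{\cP}\|_F\le1$. So \eqref{eq:bern} and the net bound give
\begin{equation}\label{eq:mask}
\pr(\|W_{\cP}\|>\epsilon_n)\le n^{-2}.
\end{equation}
Write $S=\Sigma_0^{1/2}X^TX\Sigma_0^{1/2}/n$, where $X$ is an $n\times p$ standard normal matrix, and regard $W$ as a function of $X$. The set $\cX=\{X:\|W\|\le\epsilon_n\}$ has probability at least $1-n^{-2}$. On it $\|X\|\le C\sqrt n$, so
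\begin{equation}\label{eq:lip}
\|W(X)-W(X')\|_F\le C\|X-X'\|_F/\sqrt n\qquad(X,X'\in\cX).
\end{equation}

(a) The function $x\mapsto x_1\chi_t(x)$ is odd, bounded by $C\sqrt\ell$, and $\ell^C$-Lipschitz. Its mean at $G_e^\circ$ is zero. By \eqref{eq:couple}, $|EU_e^t|\le\ell^C/n$, and so $\|EU^t\|\le p\ell^C/n\le\eta$.

For a unit vector $v$, the function $v^TU^tv$ of $X$ is bounded by $n$. By \eqref{eq:lip} it is $\ell^C/\sqrt n$-Lipschitz on $\cX$. Extend its restriction to $\cX$ to all $X$, keeping this bound and this Lipschitz constant. The mean changes by at most $2/n$. Gaussian concentration and the net bound now give $\|U^t-EU^t\|\le\ell^C\epsilon_n$, except with probability $O(n^{-2})$. There are only $O(\ell)$ values of $t$.

(b) Put $k_0=s\kappa^2\ell$. If $k\le k_0$, take $M=Z_A$, which has $\|M\|_F^2\le Ck_0\ell/n\le\eta$. By \eqref{eq:bern}, the mean of $\exp(c|G_e|^2)I(|G_e|\le C_1\sqrt L)$ is at most $C$. So w.h.p. $\sum_{e\in\cN}\exp(c|G_e|^2)\le m\exp(h)$. Jensen's inequality then gives
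\[
\frac ck\sum_{e\in A}|G_e|^2\le\log(m/k)+h
\]
for all $A$. The required bound follows from Lemma \ref{lem:restricted}(b).

For $k>k_0$, define the closed set
\[
\cX_A=\{X\in\cX:\|W_{A\cup T}\|\le\epsilon_n,\ n\|W_{A\cup T}\|_F^2\le Ck\}.
\]
By \eqref{eq:mask} and Markov's inequality, it has probability at least $1/2$. By Gaussian concentration, the squared distance from $X$ to $\cX_A$ exceeds $4k\log(3m/k)$ with probability at most $(3m/k)^{-2k}$. There are at most $(3m/k)^k$ sets of size $k$. So this happens for some $A$ with probability at most $\sum_{k>k_0}3^{-k}\to0$.

Let $X\in\cX$, let $X'$ be a nearest point of $\cX_A$, and put
\[
W'=W(X')_{A\cup T}+W(X)-W(X').
\]
Then $W'$ equals $W(X)$ on $A\cup T$ and $\|W'\|\le3\epsilon_n$. By \eqref{eq:lip}, $n\|W'\|_F^2\le Ck\log(3m/k)$. Now take
\[
M=(\sO)^{-1}-\Sigma_0-J-W'.
\]
This matrix equals $Z$ on $A$ and vanishes on $T$. By Lemma \ref{lem:restricted}(a), $(\sO)^{-1}-\Sigma_0-J$ has spectral norm at most $\eta$ and squared Frobenius norm at most $Ck_0/n$. This proves (b).
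\end{proof}

The last lemma expresses the fact that shrinkage limits the gain from false edges.

\begin{lemma}\label{lem:gain}
W.h.p., for every $y\in\Lambda$ with $y\le2\by$ and $k\ge1$, there is an admissible $M$, equal to $Z$ on $A$, such that
\[
n\|M\|_F^2\le Ckt,\qquad V\le Ckh^2/t,\qquad\text{where }t=\lceil y\rceil+h.
\]
\end{lemma}

\begin{proof}
There are $O(\ell)$ values of $t$, so we may discard an event of negligible probability for each of them. We will use the bound $\min(1,h/y)\le3h/t$.

\textit{Under Condition 4(i)}. Put $\epsilon=2\exp(-ch)$, so that $EN(t+h)\le\epsilon\nu(t)$. If $\nu(t)\le\epsilon^{-1/2}$, then $N(t+h)=0$ except with negligible probability. Otherwise, by \eqref{eq:cheb} and Markov's inequality, $N(t)\ge\nu(t)/2$ and $N(t+h)\le\epsilon^{1/2}\nu(t)$, again except with negligible probability. In both cases,
\begin{equation}\label{eq:ratio}
N(t+h)\le\eta N(t),\qquad\nu(t)\le2N(t)+\exp(Ch).
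\end{equation}

If $U_e^t\ne0$, then $Y_e>t-1$, so $\hat Y_e\ge y+1$. By \eqref{eq:rlow}, $\sqrt n|Z_e|\ge\ell^{-C}$. By Lemma \ref{lem:restricted}(b), $G_{e,1}/(\sqrt nZ_e)\in[1/2,2]$. Using \eqref{eq:rlow} again, we get $Z_eU_e^t-\tau_e|U_e^t|\ge(c/L)(U_e^t)^2$. Also $\chi_t(G_e)=1$ whenever $Y_e>t$. Lemmas \ref{lem:det}(c) and \ref{lem:free}(a) therefore give
\begin{equation}\label{eq:Vlow}
V\ge\ell^{-C}N(t).
\end{equation}

Next take $U=U^{t+h+1}$ and $1+\delta=\{(t+h+2)/y\}^\beta$. The point $\sqrt n(Z_e-U_e,\tw_e)$ is within $\eta$ of
\[
\big(\{1-\chi_{t+h+1}(G_e)\}G_{e,1},\ G_{e,2}\big),
\]
at which $\phi\le t+h+1$. By \eqref{eq:holder}, $|Z_e-U_e|\le(1+\delta)\tau_e$. By \eqref{eq:ratio} and \eqref{eq:Vlow}, $n\|U\|_F^2\le C\ell N(t+h)\le\eta V$. So Lemma \ref{lem:det}(a) gives $V\le4\delta P$. With $M$ from Lemma \ref{lem:free}(b), Lemma \ref{lem:det}(b) now yields
\[
V\le C\min(1,\delta^2)\,n\|M\|_F^2\le C(h/t)^2\,n\|M\|_F^2.
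\]
In particular, $V\le Ck\ell$. By Lemma \ref{lem:counts}(a), \eqref{eq:ratio} and \eqref{eq:Vlow},
\[
m\le\exp(Ct)\nu(t)\le\exp(Ct)\{\ell^Ck+\exp(Ch)\}\le k\exp(Ct).
\]
Thus $n\|M\|_F^2\le Ckt$, and both claims follow.

\textit{Under Condition 4(ii)}. Call $e\in\cN$ \emph{exceptional} if $Y_e>t+h$ or $|G_e|^2>C_2t$. Put $\rho=(\sqrt n/D)^{1/3}$. If the constant $C_2$ is large, Lemma \ref{lem:counts} and \eqref{eq:bern} give a negligible $\epsilon\ge1/\rho$ such that each $e$ is exceptional with probability at most $\epsilon\pi_e(t)$. We first show that $A$ contains at most $\eta V$ exceptional pairs.

Choose a deterministic $\cP\subseteq\cN$ that is maximal subject to
\[
\nu_i:=\sum_{e\in\cP:\ i\in e}\pi_e(t)\le\rho D\qquad(1\le i\le p).
\]
Put $H=\{i:\nu_i>\rho D-1\}$ and $\nu_*=\nu_{\cP}(t)$. Every pair of $\cN\setminus\cP$ meets $H$, and $\sum_i\nu_i=2\nu_*$. Since $y\in\Lambda$,
\[
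|A\setminus\cP|\le D|H|\le4\nu_*/\rho\le4\epsilon\nu_*.
\]
If $\nu_*\le\epsilon^{-1/2}$, then $A\subseteq\cP$. In this case $\cP$ contains no exceptional pair, except with probability $\epsilon^{1/2}$.

Suppose that $\nu_*>\epsilon^{-1/2}$. Except with negligible probability, $\cP$ contains at most $\epsilon^{1/2}\nu_*$ exceptional pairs, and the graph $\{e\in\cP:Y_e>t\}$ has at least $\nu_*/2$ edges. By \eqref{eq:mixed}, its degrees $N_i$ satisfy $EN_i^2\le C\rho D\nu_i$. Delete all edges at vertices with $N_i>\rho^2D$. The expected number deleted is at most $\sum_iEN_i^2/(\rho^2D)\le C\nu_*/\rho$. So, except with negligible probability, the remaining graph $\cG$ has at least $\nu_*/4$ edges.

We have $\|U(\cG)\|\le C\rho^2D\sqrt{\ell/n}=C\sqrt\ell/\rho\to0$. By \eqref{eq:rlow} and \eqref{eq:sandwich}, $V\ge\ell^{-C}\nu_*$. Hence $A$ contains at most $(\epsilon^{1/2}+4\epsilon)\nu_*\le\eta V$ exceptional pairs, as claimed.

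The matrices $U(A)$ and $M=Z_A$ have norm at most $CD\sqrt{\ell/n}$, so they are admissible. A pair that is not exceptional has $nZ_e^2\le Ct$ and $\hat Y_e-y\le2h+2$. By \eqref{eq:rup}, it has $r_e^2\le Ch^2/t$. Every pair has $r_e^2\le nZ_e^2\le CL$. Thus, by \eqref{eq:sandwich},
\[
V\le Ckh^2/t+\eta V,\qquad n\|M\|_F^2\le Ckt+\eta V.
\]
Both claims follow, since $h\le t$.
\end{proof}

\subsection*{B. Proof of Theorem 1}
Call $y$ \emph{correct} if $\hO(y)$ has support $T$. Every correct $y$ belongs to $\Lambda$. By Lemmas \ref{lem:restricted} and \ref{lem:entry}, $y_+$ is correct w.h.p. This proves (a).

For the sufficiency in (b), assume $B=o(a_n)$, and let $u_n$ in Lemma \ref{lem:entry} grow so slowly that $u_nB=o(a_n)$. We show that w.h.p. $IC(y)>IC(y_+)$ for every incorrect $y\in\Lambda$.

\medskip
\textit{Bounding the under-fitting probability}: Let $y>y_+$. The weighted $L_1$ norm of $\hO(y)$ is at most that of $\hO(y_+)=\sO(y_+)$. By \eqref{eq:breg} and Lemma \ref{lem:det}(d), both applied at $y_+$,
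\[
f\{\hO(y)\}-b(y_+)\ge F_{y_+}\{\hO(y)\}-F_{y_+}\{\hO(y_+)\}\ge4a_nk'.
\]
The model at $y$ has $s+k-k'$ parameters. Hence $n\{IC(y)-IC(y_+)\}\ge a_n(k+3k')$, which is positive if $y$ is incorrect.

\medskip
\textit{Bounding the over-fitting probability}: Let $y\in\Lambda$ be incorrect, with $y<y_+$. Then $k\ge1$, since otherwise $\hO=\sO$. By Lemma \ref{lem:det}(d),
\begin{align*}
n\{IC(y)-IC(y_+)\}&=a_n(k-k')-\{b(y_+)-b(y)\}-g\\
&\ge a_nk-\{b(y_+)-b(y)\}-(g+\hat{\cD}/2).
\end{align*}
Lemma \ref{lem:entry} gives $y_+-y\le2u_n+k$. By Lemma \ref{lem:restricted}(c),
\[
b(y_+)-b(y)\le CBu_nk=o(a_n)k.
\]
By Lemmas \ref{lem:restricted}(a), \ref{lem:det}(b) and \ref{lem:gain}, and because $h\le2\sqrt{a_n}$,
\[
g+\hat{\cD}/2\le Ch\sqrt{k/t}\,\big(\sqrt{kt}+\sqrt{yB}\big)\le Chk(1+\sqrt B)=o(a_n)k.
\]
Both bounds are uniform in $y$, so $IC(y)>IC(y_+)$.

By \eqref{eq:kkt}, the correct values form a closed subset of $(0,y_+]$. By Lemma \ref{lem:entry}, this subset is bounded away from zero. Its least element minimizes $IC$ among all correct values, because $f\{\hO(y)\}$ is nondecreasing. So the minimum over $\Lambda$ is attained, and only at correct values. This proves the sufficiency in (b).

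\medskip
\textit{Constructing a better incorrect model}: For the remaining claims we may pass to a subsequence along which $B/a_n$ is bounded away from zero. In particular $B\to\infty$. Let $Y_{\max}=\max_eY_e$. Fix numbers $w\ge2$ and $q,q'\ge1$, put $y=Y_{\max}-w$, and consider the event
\begin{equation}\label{eq:event}
\by/2\le Y_{\max}\le2\by,\qquad N(y-1)\le q,\qquad N(y-C_3w\sqrt q)\le q'.
\end{equation}
The constant $C_3\ge1$ is determined below and does not depend on $w$, $q$ or $q'$.

On this event at most $q$ pairs have $r_e>0$, and \eqref{eq:rup} gives $r_e\le Cw/\sqrt L$. By \eqref{eq:sandwich}, $V\le Cqw^2/L\le1$. For $e\in A$, the optimality conditions give $|(\hO^{-1}-S)_e|=\tau_e$. Lemma \ref{lem:det}(e) then gives $|Z_e|\ge\tau_e-C\sqrt{V/n}$. Moreover, $\sqrt n\tau_e=y^\beta|\sqrt n\tw_e|^{-\gamma}\ge c\sqrt L$. Therefore
\[
(\hat Y_e/y)^\beta=|Z_e|/\tau_e\ge1-Cw\sqrt q/L.
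\]
For a suitable $C_3$, this implies $Y_e>y-C_3w\sqrt q$. Hence $k\le q'$, and $y\in\Lambda$ under either form of Condition 4. By \eqref{eq:kkt}, $y$ is incorrect. From $F_y(\hO)\le F_y(\sO)$ we get
\[
f\{\hO(y)\}\le b(y)+n\|J\|_F\|\Delta\|_F\le b(y)+Cw\sqrt{qB}.
\]

Every correct $y'$ satisfies $y'\ge Y_{\max}-1$. This follows from \eqref{eq:kkt} if $y'\le2\by$, and is immediate otherwise. So $f\{\hO(y')\}=b(y')\ge b(Y_{\max}-1)$. By Lemma \ref{lem:restricted}(c), for large $n$,
\begin{equation}\label{eq:fail}
n\{IC(y')-IC(y)\}\ge c(w-1)B-Cw\sqrt{qB}-q'a_n\ge c_1wB-q'a_n,
\end{equation}
where $c_1>0$ does not depend on $w$, $q$ or $q'$. If the right side is positive, no correct value minimizes $IC$.

\medskip
\textit{Bounding the error probability from below}: Note first that $\pr(Y_{\max}>2\by)\le EN(2\by)\to0$.

To prove (c), take $w=2$ and fix $\epsilon>0$. By Lemma \ref{lem:counts}, there is a constant $u$ with $\pr(Y_{\max}\le\by-u)\le\epsilon$ for large $n$. Also $EN(\by-v)\le2\exp(Cv)$ for every fixed $v\ge0$. By Markov's inequality we can choose $q$, and then $q'$, so that \eqref{eq:event} has probability at least $1-4\epsilon$ for large $n$. If $B/a_n\to\infty$, the right side of \eqref{eq:fail} is eventually positive. Since $\epsilon$ is arbitrary, (c) follows.

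It remains to prove the necessity in (b). Suppose that $B\ge c_2a_n$ along a subsequence, for some $c_2>0$. For fixed $u>0$, put $N_0=N(\by)$, $N_1=N(\by+u)$ and $\nu_1=\nu(\by+u)\ge\exp(-Cu)$. By Lemma \ref{lem:counts}(b), for large $n$,
\[
EN_1\ge3\nu_1/4,\qquad E(N_1N_0)\le C_4\nu_1,
\]
where $C_4\ge1$ does not depend on $u$. Take $q=q'=4C_4$. Then
\[
E\{N_1I(N_0\le q)\}\ge EN_1-E(N_1N_0)/q\ge\nu_1/2.
\]
Since $N_1\le N_0$, it follows that
\[
\pr(N_1\ge1,\ N_0\le q)\ge\exp(-Cu)/(2q).
\]
Now choose $w\ge2$ with $c_1c_2w>q$, and then $u=w(1+C_3\sqrt q)$. If $N_1\ge1$, $N_0\le q$ and $Y_{\max}\le2\by$, then $y-C_3w\sqrt q>\by$. So \eqref{eq:event} holds, and the right side of \eqref{eq:fail} is positive. The error probability is therefore bounded away from zero along the subsequence. \qed

\subsection*{C. Proof of Proposition 1}
For $I=\{i,j\}$ with $i\ne j$, let $\Omega_I$ be the corresponding $2\times2$ block of $\Omega_0$. Let $\mathcal E_I$ be the $n\times2$ matrix of errors in the population regression of these two variables on the others. Its rows are the transposes of $\Omega_I^{-1}(\Omega_0x_l)_I$, $1\le l\le n$. They have covariance $\Omega_I^{-1}$ and are independent of the other variables. Put
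\[
O_I=\mathcal E_I^T\mathcal E_I/n=\Omega_I^{-1}\{\Omega_I+(\Omega_0W\Omega_0)_{II}\}\Omega_I^{-1}.
\]
By \eqref{eq:bern}, w.h.p. $|\Omega_0W\Omega_0|_\infty\le C\sqrt{\ell/n}$. Then, uniformly in $I$,
\begin{equation}\label{eq:oracle}
O_I^{-1}=\Omega_I-(\Omega_0W\Omega_0)_{II}+O(\ell/n).
\end{equation}

We apply Theorem 2(ii) of \cite{ren15}, with their $\delta=3$. It requires bounded eigenvalues and that $d\log p/n$ be sufficiently small. It states that, at the given penalty level, their estimate of $\Omega_I$ differs entrywise from $O_I^{-1}$ by $O(d\log p/n)$, except with probability $o(p^{-2})$, uniformly in $I$. Each diagonal entry may be taken from any pair containing its index. A union bound, \eqref{eq:oracle} and Condition 2 give Condition 3.

For $S^{-1}$, block inversion gives
\[
\{(S^{-1})_{II}\}^{-1}=O_I-\mathcal E_I^T\Pi_I\mathcal E_I/n,
\]
where $\Pi_I$ projects onto the other $p-2$ columns of the data matrix. The matrix $\mathcal E_I^T\Pi_I\mathcal E_I$ is Wishart with $p-2$ degrees of freedom and scale $\Omega_I^{-1}$. By Bernstein's inequality, w.h.p. it equals $(p-2)\Omega_I^{-1}+O(\sqrt{p\ell}+\ell)$ for all $I$. Since $p/n$ is negligible,
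\[
(S^{-1})_{II}=\frac{n}{n-p+2}\,O_I^{-1}+O(\eta/\sqrt n).
\]
Condition 3 again follows from \eqref{eq:oracle} and Condition 2. \qed

\begin{thebibliography}{99}
\bibitem[Cai and Jiang(2011)]{caijiang11} Cai, T. T. and Jiang, T. (2011). Limiting laws of coherence of random matrices with applications to testing covariance structure and construction of compressed sensing matrices. \textit{Ann. Statist.} 39, 1496--1525.
\bibitem[Cai et al.(2013)]{cailiuxia13} Cai, T. T., Liu, W. and Xia, Y. (2013). Two-sample covariance matrix testing and support recovery in high-dimensional and sparse settings. \textit{J. Amer. Statist. Assoc.} 108, 265--277.
\bibitem[Chen and Chen(2008)]{chen08} Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. \textit{Biometrika} 95, 759--771.
\bibitem[Fan et al.(2009)]{fan09} Fan, J., Feng, Y. and Wu, Y. (2009). Network exploration via the adaptive LASSO and SCAD penalties. \textit{Ann. Appl. Statist.} 3, 521--541.
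\bibitem[Fan and Li(2001)]{fan01} Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \textit{J. Amer. Statist. Assoc.} 96, 1348--1360.
\bibitem[Fan and Tang(2013)]{fantang13} Fan, Y. and Tang, C. Y. (2013). Tuning parameter selection in high dimensional penalized likelihood. \textit{J. R. Statist. Soc. B} 75, 531--552.
\bibitem[Foygel and Drton(2010)]{foygel10} Foygel, R. and Drton, M. (2010). Extended Bayesian information criteria for Gaussian graphical models. \textit{Adv. Neural Inf. Process. Syst.} 23, 604--612.
\bibitem[Friedman et al.(2008)]{friedman08} Friedman, J., Hastie, T. and Tibshirani, R. (2008). Sparse inverse covariance estimation with the graphical lasso. \textit{Biostatistics} 9, 432--441.
\bibitem[Gao et al.(2012)]{gao12} Gao, X., Pu, D. Q., Wu, Y. and Xu, H. (2012). Tuning parameter selection for penalized likelihood estimation of Gaussian graphical model. \textit{Statist. Sinica} 22, 1123--1146. For the adaptive Lasso, see the earlier version, arXiv:0909.0934.
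\bibitem[G'Sell et al.(2013)]{gsell13} G'Sell, M. G., Taylor, J. and Tibshirani, R. (2013). Adaptive testing for the graphical lasso. arXiv:1307.4765.
\bibitem[Hui et al.(2015)]{hui15} Hui, F. K. C., Warton, D. I. and Foster, S. D. (2015). Tuning parameter selection for the adaptive lasso using ERIC. \textit{J. Amer. Statist. Assoc.} 110, 262--269.
\bibitem[Lauritzen(1996)]{lauritzen96} Lauritzen, S. L. (1996). \textit{Graphical Models}. Oxford University Press.
\bibitem[Ledoux(2001)]{ledoux01} Ledoux, M. (2001). \textit{The Concentration of Measure Phenomenon}. American Mathematical Society.
\bibitem[Lian(2009)]{lian09} Lian, H. (2009). Shrinkage tuning parameter selection in precision matrices estimation. arXiv:0909.1123.
\bibitem[Lockhart et al.(2014)]{lockhart14} Lockhart, R., Taylor, J., Tibshirani, R. J. and Tibshirani, R. (2014). A significance test for the lasso. \textit{Ann. Statist.} 42, 413--468.
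\bibitem[Lyu et al.(2026)]{lyu26} Lyu, Z., Kolar, M. and Aragam, B. (2026). Fast and consistent structure learning in graphical models via approximate cross-validation. arXiv:2611.30822.
\bibitem[Lyu et al.(2024)]{lyu24} Lyu, Z., Tai, W. M., Kolar, M. and Aragam, B. (2024). Inconsistency of cross-validation for structure learning in Gaussian graphical models. arXiv:2312.17047.
\bibitem[Ravikumar et al.(2011)]{ravikumar11} Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \textit{Electron. J. Statist.} 5, 935--980.
\bibitem[Ren et al.(2015)]{ren15} Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \textit{Ann. Statist.} 43, 991--1026.
\bibitem[Vershynin(2018)]{vershynin18} Vershynin, R. (2018). \textit{High-Dimensional Probability}. Cambridge University Press.
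\bibitem[Wang et al.(2009)]{wang09} Wang, H., Li, B. and Leng, C. (2009). Shrinkage tuning parameter selection with a diverging number of parameters. \textit{J. R. Statist. Soc. B} 71, 671--683.
\bibitem[Wang et al.(2007)]{wang07} Wang, H., Li, R. and Tsai, C.-L. (2007). Tuning parameter selectors for the smoothly clipped absolute deviation method. \textit{Biometrika} 94, 553--568.
\bibitem[Wang et al.(2013)]{wang13} Wang, L., Kim, Y. and Li, R. (2013). Calibrating nonconvex penalized regression in ultra-high dimension. \textit{Ann. Statist.} 41, 2505--2536.
\bibitem[Yuan and Lin(2007)]{yuan07} Yuan, M. and Lin, Y. (2007). Model selection and estimation in the Gaussian graphical model. \textit{Biometrika} 94, 19--35.
\bibitem[Zaitsev(1987)]{zaitsev87} Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. \textit{Probab. Theory Related Fields} 74, 535--566.
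\bibitem[Zou(2006)]{zou06} Zou, H. (2006). The adaptive lasso and its oracle properties. \textit{J. Amer. Statist. Assoc.} 101, 1418--1429.
\end{thebibliography}
\end{document}
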